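# A sharp fluctuation speed limit for Hebb-type learning under weak input and noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kurikawa and Kaneko related the initial speed of Hebb-type learning to the variance of spontaneous activity along the input and the target. We ask how much faster learning can be completed if the rule is chosen optimally. We allow every rule that multiplies presynaptic activity by a causal postsynaptic signal of bounded mean square.

For a stable nonlinear rate network of fixed size, we determine the shortest learning time in the limit where the input and the noise amplitude vanish at a fixed ratio. It is proportional to the distance to marginal stability in a metric set by the activity, and it does not depend on the target. For every stable connectivity, symmetric or not, this distance has an explicit lower bound in terms of the noise strength, the response and the largest spontaneous variance $\lambda$. Symmetric networks attain the bound when the response is zero or lies along the leading principal component, and are always within a factor 2.3 of it. At zero input and given noise strength, their optimal rate is proportional to $\lambda^{3/2}$. We also find their exact optimum when the input dominates the noise. The perceptron-like rule can be slower than the optimum by an arbitrarily large factor. For contracting networks, a related bound that loses a factor of order $\sqrt{\log N}$ holds at every size $N$, input strength and noise level.

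## I. Introduction

A synapse with Hebb-type plasticity changes only when its presynaptic neuron is active. The activity that a network produces before learning is therefore a resource, and it should limit how fast any teaching signal can reshape the network.

Experiments on motor learning and brain-computer interfaces indicate that variability before training is related to the ease of learning [1,2]. Kurikawa and Kaneko [3] gave this a quantitative form. For a symmetric network with weak input and a perceptron-like rule, their fluctuation-learning relationship makes the initial speed proportional to the squared response and to the variance along the target. Their simulations also related these quantities to the completion time, and they suggested using fluctuations to design more efficient learning. This leaves two questions. How large is the possible gain? And is the slow learning of low-variance targets a property of the network or of the rule?

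In statistical physics, the cost of driving a system in finite time is bounded by a thermodynamic length [4]. Speed limits have been derived for stochastic gradient training, in terms of transport of the weight distribution [5] and of information acquisition [6]. In neuroscience, earlier studies bounded learning rates under imperfect plasticity [7], matched tutor signals to plasticity rules [8], and optimized learning-rate schedules [9]. Gradient learning in linear recurrent networks has also been analyzed [10–12]. To our knowledge, the shortest learning time over all Hebb-type rules has not been determined.

Here we determine it for the model of Ref. [3], at fixed network size and with weak input and noise. We first identify it with a length in the space of connectivities. We then bound this length by quantities measured before learning, without assuming symmetry, and show that symmetric networks attain the bounds. The optimal rule amplifies activity that is already present and turns toward the target only at the end.

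## II. The fluctuation speed limit

### A. The general relationship between fluctuations and the shortest learning time

We consider $N\ge2$ neurons obeying

$$
dx=\big[-x+\tanh\big(\beta(Jx+\gamma\eta)\big)\big]dt+\sqrt{2D}\,dW,\qquad
\frac{dJ}{dt}=\frac{f(t)\,x^T}{\tau_JN}. \tag{1}
$$

Here $W$ is a standard Brownian motion, $\eta\in\mathbb R^N$ is the input, and $\beta,\tau_J>0$. The target is $\xi\in\{\pm1\}^N$. Learning is complete when the overlap $\xi\cdot x/N$ reaches a fixed $\theta\in(0,1)$. Reference [3] uses $\theta=0.75$ and mainly the rule $f=\xi-x$.

We let $f$ be any non-anticipating process. It may depend on the task and on the whole history of $x$ and $J$. A rule is *admissible for the horizon $T$* if, almost surely,

$$
\int_0^T|f|^2dt\le NT. \tag{2}
$$

This is the budget used by $f=\xi$. Any other fixed budget can be absorbed into $\tau_J$. Let $T_{\rm opt}$ be the infimum of the horizons within which some admissible rule completes learning with probability at least $1/2$.

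Put

$$
K=\beta J,\quad A=I-K,\quad b=\beta\gamma\eta,\quad u=\frac f{\sqrt N},\quad \kappa=\frac{\beta}{\tau_J\sqrt N},
$$

so that $\dot A=-\kappa ux^T$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

Let $\mathcal S$ be the set of *stable* matrices $A$, those whose eigenvalues all have positive real part. We assume $A_0=A(0)\in\mathcal S$. For $A\in\mathcal S$, the linearized network has a response $m$, a spontaneous covariance $C$ and a second moment $\Sigma$, given by

$$
m=A^{-1}b,\qquad AC+CA^T=2DI,\qquad \Sigma=C+mm^T. \tag{3}
$$

We use two standard facts. If $P>0$ and $AP+PA^T>0$, then $A$ is stable. If $A$ is stable, the solution $Y$ of $AY+YA^T=Z$ is monotone in the symmetric matrix $Z$.

For $D>0$, define the length of a path in $\mathcal S$ by

$$
ds^2=\operatorname{tr}\big(dA\,\Sigma(A)^{-1}dA^T\big). \tag{4}
$$

A change is short in this metric when it acts on a strongly active presynaptic direction. The *distance to marginal stability* is

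$$
\mathcal L(A)=\lim_{\delta\downarrow0}\operatorname{dist}\big(A,\{B\in\mathcal S:\ B\text{ has an eigenvalue with real part}\le\delta\}\big).
$$

We write $\mathcal L=\mathcal L(A_0)$.

**Theorem 1.** *Fix all parameters, with $A_0$ stable, $\gamma\ge0$ and $D>0$. Run Eq. (1) with input strength $\varepsilon\gamma$, noise strength $\varepsilon^2D$ and a deterministic initial state of size $O(\varepsilon)$. Then, for every target $\xi$ and every threshold $\theta$,*

$$
\lim_{\varepsilon\to0}\varepsilon\,T_{\rm opt}=\frac{\tau_J\sqrt N}{\beta}\,\mathcal L. \tag{FSL1}
$$

*More precisely, take the horizon $S/(\kappa\varepsilon)$. If $S<\mathcal L$, the probability of completing learning tends to zero, uniformly over admissible rules. If $S>\mathcal L$, it tends to one for suitable admissible rules.*

The proof is given in Appendices 1–3. Weak signals cannot produce a macroscopic output while the network remains uniformly stable, so every rule must cover the distance $\mathcal L$. Once the activity has grown, steering it to any target has negligible cost.

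Since $\mathcal L$ scales as $1/\varepsilon$ under this change of parameters, (FSL1) says that $T_{\rm opt}\simeq\mathcal L/\kappa$ at the actual input and noise.

### B. The limit determined by the variance of the spontaneous activity

The length $\mathcal L$ involves all the connectivities that a rule might visit. We now bound it using only the initial quantities

$$
x_r=m(A_0),\qquad r=|x_r|,\qquad C_0=C(A_0),\qquad \lambda=\|C_0\|.
$$

For symmetric networks, $A_0^{-1}=C_0/D$. In general, Eq. (3) gives $z^TA_0C_0z=D|z|^2$ for all $z$. Taking $z=DC_0^{-1}A_0^{-1}h$ gives $z\cdot h=|z|^2$. Hence, for every vector $h$,

$$
A_0^{-1}h=C_0z/D\quad\text{for some $z$ with }|z|\le|h|. \tag{5}
$$

#### 1. General form

**Theorem 2.** *For every stable $A_0$, every input and every $D>0$,*

$$
\mathcal L\ \ge\ \mathcal L_*:=\frac D\lambda\int_0^1\frac{z\,dz}{\sqrt{r^2+\lambda z}}
=\frac{2D}{3\lambda}\,\frac{\sqrt{r^2+\lambda}+2r}{\big(\sqrt{r^2+\lambda}+r\big)^2}. \tag{FSL2}
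$$

*Proof.* Along a unit-speed path from $A_0$, put

$$
z(s)=1-\frac\lambda D\int_0^s\|A'\|\,ds'.
$$

We use the classical perturbation bound for the Lyapunov equation [13]. As long as $z>0$,

$$
AC_0+C_0A^T\ge2\big(D-\lambda\|A-A_0\|\big)I\ge2Dz\,I.
$$

Therefore $C(A)\le C_0/z$. Testing the same inequality on a left eigenvector shows that every eigenvalue of $A$ has real part at least $Dz/\lambda$.

By Eq. (5), $\|A_0^{-1}\|\le\lambda/D$. The identity $m=x_r+A_0^{-1}(A_0-A)m$ then gives $|m|\le r/z$. Unit speed implies $\|A'\|\le\|\Sigma\|^{1/2}$, so

$$
-\frac D\lambda z'\le\sqrt{\frac{r^2}{z^2}+\frac\lambda z}.
$$

To produce an eigenvalue with real part at most $\delta$, the path must lower $z$ from $1$ to $\lambda\delta/D$. Integrating and letting $\delta\to0$ proves the claim. ∎

#### 2. The limit when the input dominates the noise

The bound (FSL2) ignores the direction of the response. When the noise is weak compared with the input, this direction can be taken into account exactly. For $b\neq0$, define

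$$
\nu=\frac1D\max_{|h|\le1}\big(r\,|C_0h|+x_r\cdot C_0h\big). \tag{6}
$$

Because $C_0\propto D$, the number $\nu$ does not depend on $D$. Choosing $h$ as a leading eigenvector of $C_0$, with a suitable sign, gives the first of the inequalities $r\lambda/D\le\nu\le2r\lambda/D$.

**Lemma 1.** *Let $A_0$ be stable, $b\ne0$ and $S<1/\nu$. All solutions of*

$$
A'=-u(s)\,m(A)^T,\qquad A(0)=A_0,\qquad |u|\le1, \tag{7}
$$

*stay in one compact subset of $\mathcal S$ for $0\le s\le S$.*

*Proof.* We first exclude a zero eigenvalue. Since $Am=b$, we have $(AA^T)'=-ub^T-bu^T$, whatever the signal $u$. (A related conservation law holds for gradient flow in linear equilibrium models [12].) With $w=A_0^{-1}\int_0^su$, this integrates to

$$
A_0^{-1}AA^TA_0^{-T}=I-wx_r^T-x_rw^T. \tag{8}
$$

On a plane containing $w$ and $x_r$, this matrix has eigenvalues $1-x_r\cdot w\pm r|w|$. On the orthogonal complement it is the identity. By Eq. (5), $x_r\cdot w+r|w|\le\nu s$. Thus the matrix (8) is at least $(1-\nu S)I$.

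Evaluating the quadratic form of its inverse at $x_r$ gives

$$
|m|^2=\frac{r^2}{(1-x_r\cdot w)^2-r^2|w|^2}\le\frac{r^2}{1-\nu s}. \tag{9}
$$

Consequently $E=A_0-A$ satisfies

$$
\|E\|_*\le\int_0^s|m|\,ds'\le\frac{2D}{\lambda}\big(1-\sqrt{1-\nu S}\big)<\frac{2D}\lambda. \tag{10}
$$

We next exclude an oscillatory instability. Suppose that $A$ has eigenvalues $\pm i\omega$ with $\omega>0$. Then there is a real $N\times2$ matrix $V$ with orthonormal columns such that $V^TA=MV^T$ and $\operatorname{tr}M=0$. Let $P=V^TC_0V$, with eigenvalues $0<p_1\le p_2\le\lambda$. We have

$$
MP+PM^T=2DI-V^T(EC_0+C_0E^T)V.
$$

Multiplying by $P^{-1}$ and taking the trace gives

$$
D\operatorname{tr}P^{-1}=\operatorname{tr}\big(E\,C_0VP^{-1}V^T\big)\le\|E\|_*\sqrt{\lambda/p_1},
$$

where the last step uses $C_0^2\le\lambda C_0$. Therefore

$$
\|E\|_*\ge D\Big(\frac1{p_1}+\frac1\lambda\Big)\sqrt{\frac{p_1}\lambda}\ge\frac{2D}\lambda,
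$$

which contradicts Eq. (10).

The uniform bounds on (8) and (10) thus define a compact set of matrices with no eigenvalue on the imaginary axis. Its stable part is compact, and by continuity the solution cannot leave that part. ∎

**Theorem 3.** *For every stable $A_0$ and fixed $b\ne0$,*

$$
\liminf_{D\to0}\mathcal L\ \ge\ 1/\nu. \tag{FSL3}
$$

*Proof.* Fix $S<1/\nu$. Choose a compact $\mathcal K\subset\mathcal S$ whose interior contains the compact set of Lemma 1. Suppose that $\mathcal L<S$ along a sequence $D\to0$. Then there are unit-speed paths reaching $\partial\mathcal K$ within length $S$, and we stop them there.

These paths satisfy $A'=-U\Sigma(A)^{1/2}$ with $\|U\|_F\le1$. Uniformly on $\mathcal K$, we have $\Sigma^{1/2}\to mm^T/|m|$. Along a subsequence, the paths converge uniformly and $U$ converges weakly in $L^2$. The limit solves Eq. (7) with $u=Um/|m|$ and reaches $\partial\mathcal K$. This contradicts Lemma 1. ∎

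#### 3. Finite input and noise

For contracting networks, a similar bound holds without taking any limit. Let $x^0$ solve Eq. (1) with the same noise and initial state but with $f=0$. Let $\hat\lambda_T$ be the largest eigenvalue of $T^{-1}\int_0^Tx^0(x^0)^Tdt$.

**Theorem 4.** *Suppose that $\|\beta J(0)\|\le1-\sigma$ with $\sigma>0$, and put $n=1+\lceil\log_2N\rceil$. On every noise realization for which*

$$
T\le\frac{\tau_J\sqrt N}{\beta}\,\frac{\sigma}{4\sqrt{n\hat\lambda_T}}, \tag{FSL4}
$$

*every $f$ satisfying Eq. (2) gives $\max_{t\le T}|x|\le2\max_{t\le T}|x^0|$. This holds even if $f$ anticipates the noise.*

The proof is in Appendix 4. In particular, learning cannot be completed in this time if the root-mean-square activity without learning stays below $\theta/2$.

## III. Sharpness of the limit with specific connectivity matrices

### A. Symmetric networks

#### 1. Shortest learning time

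**Theorem 5.** *Let $A_0$ be symmetric and stable, and let $D>0$.*

*(i) If $x_r$ is zero or a leading eigenvector of $C_0$, then $\mathcal L=\mathcal L_*$.*

*(ii) If $b\ne0$, then $\mathcal L\le1/\nu$, and $\mathcal L\to1/\nu$ as $D\to0$.*

*(iii) For every input, $\mathcal L_*\le\mathcal L\le2.3\,\mathcal L_*$.*

*Proof.* Let $v$ be a leading unit eigenvector of $C_0$, so that $A_0v=(D/\lambda)v$. Consider the path

$$
A=A_0-\frac D\lambda(1-z)\,vv^T,\qquad z\text{ decreasing from 1 to 0}. \tag{11}
$$

In case (i), choose $v$ with $x_r=rv$. Then $\Sigma v=(r^2/z^2+\lambda/z)v$, and the path has length $\mathcal L_*$. Theorem 2 gives equality.

For (ii), take $u$ in Eq. (7) to be constant and equal to a maximizer in Eq. (6). By Lemma 1 and Eq. (10), the path is stable and bounded for $s<1/\nu$. By Eq. (8), its determinant tends to zero as $s\to1/\nu$. Its speed is at most one because $m^T\Sigma^{-1}m\le1$. Hence $\mathcal L\le1/\nu$, and Theorem 3 gives the limit.

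For any input we have $\Sigma\ge C$, so the path (11) has length at most $2D/(3\lambda^{3/2})$. Together with (ii), this gives

$$
\frac1{\mathcal L}\ge\frac\lambda D\max\Big(r,\frac32\sqrt\lambda\Big). \tag{12}
$$

Jensen's inequality for the probability measure $2z\,dz$ gives $1/\mathcal L_*\le(2\lambda/D)\sqrt{r^2+2\lambda/3}$. Therefore $(\mathcal L/\mathcal L_*)^2\le4+32/27<2.3^2$. ∎

Every positive definite $C_0$ arises from the symmetric network $A_0=DC_0^{-1}$, and every $x_r$ arises from some input. Hence (FSL2) is the best possible lower bound in terms of $(r,\lambda,D)$. Likewise, (FSL3) is the best possible in terms of $(x_r,C_0/D)$.

If the norm of $\beta J(0)$ equals its largest eigenvalue, we may take $\sigma=D/\lambda$ in Theorem 4. In the limit of Theorem 1, the empirical second moment approaches $\Sigma(A_0)$, whose norm is at most $r^2+\lambda$. Equation (12) then shows that (FSL4) loses at most a factor $4\sqrt{2n}$.

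At zero input, Theorems 1 and 5 give

$$
\frac1{T_{\rm opt}}\simeq\frac{3\beta}{2\tau_J\sqrt N}\,\frac{\lambda^{3/2}}{D}.
$$

The rule that follows the path (11) is $f\propto v\,(v\cdot x)$, the correlation-based Hebb rule restricted to the leading principal component.

#### 2. Comparison with the perceptron-like rule

Write $\mathrm{Var}_\xi=\xi^TC_0\xi/N$ for the variance along the target.

**Corollary.** *Let $A_0$ be symmetric and stable, let $\xi$ be an eigenvector of $A_0$, and let $b\ne0$ be orthogonal to $\xi$. In the limit of Theorem 1, the completion time $T_L$ of the rule $f=\xi-x$ satisfies, with probability tending to one,*

$$
\frac{T_L}{T_{\rm opt}}\ge(1-o(1))\,\frac{\lambda}{\mathrm{Var}_\xi}\,\max\Big(1,\frac{3\sqrt\lambda}{2r}\Big).
$$

*Proof.* By Lemma 3 in Appendix 2, while $A$ stays in a compact subset of $\mathcal S$, the activity is $o(1)$. Moreover, $A$ converges to the solution of Eq. (7) with $u=\xi/\sqrt N$ and $s=\kappa\varepsilon t$.

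This solution has the form $A_0-\xi p(s)^T$. Only the eigenvalue belonging to $\xi$ moves, and it stays real. Here $x_r\cdot w=0$ and $|w|=s\,\mathrm{Var}_\xi/D$. By Eqs. (8) and (9), the solution is therefore stable for $s<D/(r\,\mathrm{Var}_\xi)$. Comparison with Eq. (12) proves the claim. ∎

The first factor is lost by pushing directly toward the target. The second is lost by leaving the fluctuating part of the activity unused. Both can be arbitrarily large.

### B. Networks with pre-embedded input/output maps

The constant-factor upper bound in Theorem 5 fails without symmetry. Take $\gamma=0$ and the connectivity of Ref. [3],

$$
J(0)=\frac1N\sum_\mu(\xi^\mu-\eta^\mu)(\xi^\mu+\eta^\mu)^T,
$$

with mutually orthogonal patterns of norm $\sqrt N$. Then $K^2=0$ and $\|K\|=2\beta$, so the network is stable for every $\beta$. Direct integration gives $C_0=D[I+(K+K^T+KK^T)/2]$. Hence $\lambda\ge2\beta^2D$.

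The resolvent satisfies $\|(i\omega+A_0)^{-1}\|\le(1+2\beta)/|1+i\omega|$. On the ball $\|A-A_0\|\le1/(2+4\beta)$, this bound at most doubles. All matrices in the ball are therefore stable, and

$$
\|C(A)\|\le\frac D\pi\int\|(i\omega+A)^{-1}\|^2d\omega\le4D(1+2\beta)^2.
$$

A path to marginal stability must leave the ball, so

$$
\mathcal L\ge\frac1{4\sqrt D\,(1+2\beta)^2},\qquad
\frac{\mathcal L}{\mathcal L_*}\ge\frac{\beta^3}{(1+2\beta)^2}.
$$

The ratio diverges with $\beta$. Even under optimal rules, this network can be arbitrarily slower than the symmetric network with the same covariance.

## IV. Discussion

We have determined how far Hebb-type learning can be accelerated under weak input and noise. The lower bounds apply to every stable network and every rule within the budget (2). Symmetric networks show that (FSL2) and (FSL3) cannot be improved.

Two features differ from the fluctuation-learning relationship. First, the variance along the target does not appear. In this regime, the disadvantage of low-variance targets is a property of the perceptron-like rule, and the network constrains only the initial amplification. If the disadvantage observed with brain-computer interfaces [2] has this origin, it reflects restrictions on the available teaching signals.

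Second, the noise amplitude matters. The formulae of Ref. [3] contain only $C_0/D$, which is independent of $D$ in the linear regime. An optimal rule correlates its signal with the fluctuations, and at zero input its rate grows as $\sqrt D$.

The results have several limitations. The convergence in Theorem 1 is not claimed to be uniform in $N$. The optimal rules use knowledge of the connectivity and brief strong signals, so they are benchmarks rather than biological mechanisms. The completion criterion, taken from Ref. [3], requires neither selectivity for the input nor preservation of older memories. Adding such requirements leaves the lower bounds valid but may prevent their attainment. Finally, for a general response direction at comparable input and noise, we have evaluated $\mathcal L$ for symmetric networks only within the factor 2.3.

## Appendix 1: Compactness below the distance $\mathcal L$

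**Lemma 2.** *The distance $\mathcal L$ is finite. For $S<\mathcal L$, all paths from $A_0$ of length at most $S$ lie in one compact subset of $\mathcal S$.*

*Proof.* Fix $A\in\mathcal S$, with covariance $C$ and response $m$. We bound $\mathcal L(A)$ using two straight segments.

Along $A-tC$, the Lyapunov equation gives $C(A-tC)\ge C$ as long as the matrix is stable. The speed is therefore at most $\sqrt{\operatorname{tr}C}$. Stability is lost no later than $t=\operatorname{tr}A/\operatorname{tr}C$, when the trace vanishes. Thus

$$
\mathcal L(A)\le\operatorname{tr}A/\sqrt{\operatorname{tr}C}.
$$

If $b\ne0$, the segment $A-t\,bm^T/|m|^2$ has response $m/(1-t)$ and is singular at $t=1$. While it is stable, its speed is at most $(1-t)|b|/|m|^2$. Since $|b|\le\|A\||m|$, we obtain $\mathcal L(A)\le\|A\|/(2|m|)$.

Together these bounds give

$$
\|\Sigma(A)\|^{1/2}\le(N+1)\|A\|/\mathcal L(A).
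$$

On a unit-speed path of length at most $S$, we have $\mathcal L(A)\ge\mathcal L-S$. Hence $\|A'\|\le(N+1)\|A\|/(\mathcal L-S)$, and Gronwall's inequality bounds $\|A\|$. By the definition of $\mathcal L$, the real parts of the eigenvalues also stay above some $\delta>0$ that depends only on $S$. ∎

## Appendix 2: The lower bound in Theorem 1

In Appendices 2 and 3, the quantities $b,D,m,\Sigma,\mathcal L$ refer to $\varepsilon=1$. Put $y=x/\varepsilon$, $s=\kappa\varepsilon t$ and $L=\log(1/\varepsilon)$. Equation (1) becomes

$$
dy=(-Ay+b+R)\,dt+\sqrt{2D}\,dW,\qquad
\frac{dA}{ds}=-uy^T,\qquad |R|\le\frac{\varepsilon^2}3|Ky+b|^3.
$$

For the horizon $S/(\kappa\varepsilon)$, the budget is $\int_0^S|u|^2ds\le S$.

The next lemma uses Khasminskii's averaging method, which has been applied to particular Hebbian rules [14]. We give the proof because we need uniformity over rules.

**Lemma 3.** *Fix $S,B<\infty$ and a compact $\mathcal K\subset\mathcal S$ with $A_0$ in its interior. Let $s_{\mathcal K}$ be the smaller of $S$ and the hitting time of $\partial\mathcal K$. Uniformly over rules with $\int_0^S|u|^2ds\le B$, with probability tending to one, the following hold for all $s\le s_{\mathcal K}$:*

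$$
|y|=O(L),\qquad
\Big|\int_0^s\big(y-m(A)\big)ds'\Big|+\Big\|\int_0^s\big(yy^T-\Sigma(A)\big)ds'\Big\|\le\varepsilon^{1/10}. \tag{13}
$$

*Proof.* Choose $M\ge1$ and $c>0$ such that $\|e^{-At}\|\le Me^{-ct}$ on $\mathcal K$. Divide the time $t$ into windows of length $\ell=\varepsilon^{-1/4}$. On a window starting at $t_j$, before the stopping time, let

$$
dy_j=(-A(t_j)y_j+b)\,dt+\sqrt{2D}\,dW,\qquad y_j(t_j)=0.
$$

Given the past, $y_j$ is an Ornstein–Uhlenbeck process with uniformly bounded coefficients and uniformly exponential decay of correlations. Gaussian tails and a union bound give $|y_j|\le L$ on all windows, with probability tending to one. By Wick's formula, the window averages of $y_j$ and $y_jy_j^T$ differ from $m(A(t_j))$ and $\Sigma(A(t_j))$ by $O(\ell^{-1/2})$ in expected norm.

As long as $|y|\le4ML$, the Cauchy–Schwarz inequality gives, within a window,

$$
\|A(t)-A(t_j)\|\le4ML\sqrt{B\kappa\varepsilon\ell}=O(\varepsilon^{3/8}L).
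$$

Variation of constants then gives

$$
|y(t)-y_j(t)|\le Me^{-c(t-t_j)}|y(t_j)|+O(\varepsilon^{3/8}L^2).
$$

By induction, $|y(t_j)|\le2L$ and $|y|\le(2M+1)L+o(1)$. The level $4ML$ is therefore never reached.

Replacing $y_j$ by $y$ changes the window averages by $O(L^2/\ell+\varepsilon^{3/8}L^3)$. The functions $m$ and $\Sigma$ are Lipschitz on $\mathcal K$, and an incomplete window contributes $O(\varepsilon\ell L^2)$. The remaining errors, summed over windows with weight $\kappa\varepsilon\ell$, have expectation $O(\varepsilon^{1/8})$. Markov's inequality gives Eq. (13). ∎

Call a sample path *good* if it satisfies Eq. (13). On good paths stopped at $s_{\mathcal K}$,

$$
\|A(s)-A(s')\|_F^2\le B\Big|\int_{s'}^s|y|^2\Big|=O\big(|s-s'|+\varepsilon^{1/10}\big).
$$

Thus every sequence of good paths with $\varepsilon\to0$ has a subsequence along which $A$ converges uniformly.

Now let $S<\mathcal L$, and choose $\mathcal K$ whose interior contains the compact set of Lemma 2. Suppose that, for arbitrarily small $\varepsilon$, a good path of some admissible rule hits $\partial\mathcal K$. Pass to a limit $A(s)$, with the hitting times converging to some $s_*\le S$.

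For every matrix-valued step function $H$, the Cauchy–Schwarz inequality and Eq. (13) give

$$
\Big|\int_0^{s_*}\operatorname{tr}(H^TdA)\Big|
=\lim\Big|\int u^THy\,ds\Big|
\le\sqrt S\,\Big(\int_0^{s_*}\operatorname{tr}\big(H\Sigma(A)H^T\big)ds\Big)^{1/2}.
$$

By the Riesz representation theorem, $A$ is absolutely continuous and $\int_0^{s_*}\operatorname{tr}(A'\Sigma^{-1}A'^T)\,ds\le S$. Its length is therefore at most $S$. It ends on $\partial\mathcal K$, which contradicts Lemma 2.

Hence, with probability tending to one uniformly over admissible rules, $|x|=O(\varepsilon L)$ throughout the horizon. Learning is then not completed. ∎

## Appendix 3: A rule that attains the limit in Theorem 1

Fix a small $\delta>0$. The rule has three stages, and we measure its cost by $\int|u|^2ds$.

### 1. Approach to marginal stability

Choose a smooth unit-speed path $\bar A$ from $A_0$, of length $S_1\le\mathcal L+\delta$, whose endpoint has an eigenvalue with real part at most $\delta$. Apply

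$$
u=-\bar A'(s)\,\Sigma(\bar A(s))^{-1}y.
$$

Stop if the cost reaches $S_1+1$, or if $A$ reaches the boundary of a compact neighborhood of this path in $\mathcal S$.

By Lemma 3, every limit of good paths satisfies $A'=\bar A'\,\Sigma(\bar A)^{-1}\Sigma(A)$ up to the stopping time. By uniqueness, $A=\bar A$. The limiting cost up to time $s$ is then $s$, so neither stop occurs for small $\varepsilon$.

With probability tending to one, this stage ends with $A=\bar A(S_1)+o(1)$, $|x|=O(\varepsilon L)$ and cost $S_1+o(1)$.

### 2. Amplification

Put $A_1=\bar A(S_1)-2\delta I$ and $\Delta=A-A_1$. Apply $u=\Delta y$ until $|x|$ reaches $\rho=\varepsilon^{2/5}$. Then

$$
\frac d{ds}\|\Delta\|_F^2=-2|u|^2.
$$

Thus $A$ stays bounded, and the cost is at most $3N\delta^2$ however long the stage lasts. Also, $|R|=O(\varepsilon^{1/5})$.

To bound the duration, we use the idea that confining a noisy unstable mode requires a minimum power [15]. Choose a complex unit vector $\varphi$ with $\varphi^*A_1=-\mu\varphi^*$ and $\operatorname{Re}\mu\ge\delta$. Then $\zeta=\varphi^*y+\varphi^*b/\mu$ satisfies

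$$
d\zeta=(\mu\zeta+g)\,dt+\sqrt{2D}\,\varphi^*dW,\qquad |g|\le|u|+O(\varepsilon^{1/5}).
$$

Let $Z=4D/\delta+|\zeta|^2$. By Itô's formula, the drift of $\log Z$ is at least

$$
\frac{2\delta|\zeta|^2+2D-2|\zeta||g|}{Z}-\frac{4D|\zeta|^2}{Z^2}\ \ge\ \frac\delta2-\frac{|g|^2}{2D}.
$$

Here we used $4D/Z\le\delta$ and $2|\zeta||g|\le\delta|\zeta|^2/2+2|g|^2/\delta$.

During this stage, $\log Z$ stays in an interval of length $O(L)$. Let $S_2$ be the duration in the variable $s$. Optional stopping at bounded times, followed by monotone convergence, gives

$$
\big(\delta/2-o(1)\big)\,\mathbb E S_2\le3N\delta^2/D+O(\varepsilon L).
$$

Hence, for small $\varepsilon$, we have $S_2\le\sqrt\delta$ with probability at least $1-7N\sqrt\delta/D$.

### 3. Steering to the target

We make the network imitate a bounded matrix $K_*$ by the normalized gradient rule of adaptive control [16]:

$$
u=-\frac{G\,(K-K_*)x}{\kappa|x|^2},\qquad G=\varepsilon^{-1/10}.
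$$

With $a=|(K-K_*)x|/|x|$, we have $\frac d{dt}\|K-K_*\|_F^2=-2Ga^2$. Thus $\int a^2dt=O(1/G)$. As long as $|x|\ge\rho/4$, the cost is $O(\varepsilon G/\rho^2)=o(1)$.

We run this stage for a time $t=O(L)$, so that $\int a\,dt=o(1)$. Subtract from $x$ the noise $\sqrt{2D}\,\varepsilon\int e^{-(t-t')}dW(t')$ accumulated during the stage, and call the result $p$. The subtracted term is at most $\varepsilon L$ with probability tending to one. As long as $|p|\ge\rho/3$,

$$
\big|\dot p+p-\tanh(K_*p)\big|\le\tilde a\,|p|,\qquad
\tilde a=2a+O(\varepsilon^{3/5}L),\qquad \int\tilde a\,dt=o(1). \tag{14}
$$

We use two matrices $K_*$ in succession.

First, since $N\ge2$, there is an antisymmetric $Q$ with $\|Q\|\le\pi$ such that $e^Qx/|x|=\xi/\sqrt N$ at the start of the stage. Use $K_*=I+Q$ for unit time. By Eq. (14) and Gronwall's inequality, $|p|=\rho(1+o(1))$ throughout this interval, and at its end $p=\rho(\xi/\sqrt N+o(1))$.

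Second, put $\theta'=(1+\theta)/2$ and choose $H$ with $\tanh(H\theta')>\theta'$. By concavity, $\tanh(Hq)\ge(1+c)q$ on $[0,\theta']$ for some $c>0$. Use $K_*=H\xi\xi^T/N$. Write $p=q\xi+p_\perp$ with $p_\perp\perp\xi$, and put $\chi=|p_\perp|/(\sqrt Nq)$.

Since $\xi$ is binary, $\tanh(K_*p)=\xi\tanh(Hq)$. While $\chi\le1$ and $q\le\theta'$, Eq. (14) therefore gives

$$
\dot q/q\ge c-2\tilde a,\qquad \dot\chi\le4\tilde a.
$$

Thus $\chi=o(1)$, the size of $p$ stays above $\rho(1-o(1))$, and $q$ reaches $\theta'$ in time $O(L)$. The overlap of $x$ then exceeds $\theta$.

In the variable $s$, the total duration is at most $\mathcal L+\delta+\sqrt\delta+o(1)$. The total cost is at most $\mathcal L+\delta+3N\delta^2+o(1)$. Given $S>\mathcal L$, both are below $S$ for small $\delta$. Switching the rule off if its cost reaches $S$ makes it admissible. The failure probability is at most $7N\sqrt\delta/D+o(1)$, and $\delta$ is arbitrary. This completes the proof of Theorem 1. ∎

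## Appendix 4: Proof of Theorem 4

Put $\Lambda=T\hat\lambda_T$ and $q=\kappa\sqrt T$. The hypothesis is $q\sqrt{n\Lambda}\le\sigma/4$. The kernel $x^0(t)\cdot x^0(t')$ defines an operator on $L^2[0,T]$ with norm $\Lambda$ and trace at most $N\Lambda$.

Its restriction to $t'<t$ has norm at most $n\Lambda$. This is the usual logarithmic bound for triangular truncation [17], and it follows from a dyadic decomposition. Bisect $[0,T]$ through $n-1$ generations into pieces with equal values of $\int|x^0|^2dt$. The region $t'<t$ splits into $n-1$ generations of rectangles and one family of small diagonal triangles. Within each family, the blocks have disjoint rows and disjoint columns. Each rectangle has norm at most $\Lambda$, and each small triangle has Hilbert–Schmidt norm at most $N\Lambda/2^{n-1}\le\Lambda$. Adding the $n$ families gives the bound.

Let $e=x-x^0$ and $E=K-K(0)$. Work up to the first time at which $\|E\|=\sigma/2$, or up to $T$ if there is no such time. Since $\tanh$ is 1-Lipschitz, almost everywhere

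$$
\frac d{dt}|e|\le-\frac\sigma2|e|+|Ex^0|. \tag{15}
$$

Let $z$ be the $L^2$ norm of $e$ on this interval. We have

$$
E(t)x^0(t)=\kappa\int_0^tu(t')\big[x^0(t')\cdot x^0(t)+e(t')\cdot x^0(t)\big]dt'.
$$

The first term has $L^2$ norm at most $qn\Lambda$. By the Minkowski and Cauchy–Schwarz inequalities, the second has norm at most $q\sqrt\Lambda\,z$. Equation (15) and Young's inequality now give

$$
\frac\sigma2z\le qn\Lambda+q\sqrt\Lambda\,z.
$$

Since $n\ge2$, we have $q\sqrt\Lambda<\sigma/4$, and hence $z\le4qn\Lambda/\sigma$. Consequently

$$
\|E\|\le q\big(\sqrt\Lambda+z\big)<\frac\sigma4+\frac{4q^2n\Lambda}\sigma\le\frac\sigma2.
$$

The level $\sigma/2$ is therefore never reached. Equation (15) then gives $|e|\le\max_{t\le T}|x^0|$, which proves the theorem. ∎
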